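# A sharp threshold for the size of quasi-monotone decision trees on random data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-monotone decision trees have been recommended as a cheap substitute for monotone trees, on the evidence of experiments with random datasets. We study how small such trees can be. Draw $m=\lceil b^n\rceil$ points uniformly from the $n$-dimensional cube, with $b>1$ fixed, and give them the least favourable monotone labeling. With probability tending to one as $n\to\infty$, the smallest univariate quasi-monotone tree has size polynomial in $m$ if $b<2$, size $m^{\Theta(\log\log m)}$ if $b=2$, and size $m^{\Omega(\sqrt{\log m})}$ if $b>2$. As $b$ increases to 2, the growth factor of this size per attribute is asymptotic to $\sqrt{\pi e/(4-2b)}$. The lower bounds need only two classes. The upper bounds allow any number of classes and are attained by monotone trees. For uniform $q$-valued attributes and independent uniform labels, in dimensions between $5q\ln m$ and $m$, we find the exact exponent of the size. It is the same for quasi-monotone and monotone trees, and equals 2 for binary attributes.

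## 1 Introduction

Any $m$ distinct labeled points can be fitted by a decision tree with at most $m$ leaves. This is no longer true if the tree has to respect an order on the attributes and the classes, because each example then restricts the tree at all points above and below it.

Makino *et al.* [9] introduced quasi-monotone trees for two classes. Such a tree obeys the restrictions that come from the examples, but need not be monotone elsewhere. Potharst, Bioch and van Dordregt [10] extended the concept to $k$ classes, and gave an induction algorithm, QMT, that is correct for a wide range of splitting rules. On small random datasets QMT was faster than their algorithm for monotone trees [11], and its trees were of comparable size. They left the complexity of the problem open. In this report we show how far any algorithm for univariate trees can get on random data.

To see what kind of rule causes trouble, consider a school with $r$ programmes of $r$ subjects each. Every subject has a written and an oral mark, and is passed if the two marks have a sufficient sum. A pupil graduates by passing all subjects of some programme. We will see that a quasi-monotone tree for a random sample of pupils has two options. It can examine the marks in all $r^2$ subjects very closely. Or it can split on other, irrelevant attributes, until each leaf has few examples below it or few examples above it. The cost of the second option is a question of geometry, and it diverges as the number of attributes drops to $\log_2 m$.

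Theorem 1 makes this precise for $m=\lceil b^n\rceil$ uniform points with $n$ continuous attributes. With high probability all monotone labelings have trees of polynomial size if $b<2$, and the graduation rule, for a suitable $r$, has none if $b\ge2$. The theorem also gives the rate of divergence as $b$ approaches 2, including its constant. Theorem 2 treats many discrete attributes with random labels. Both the constant of Theorem 1 and the exponent of Theorem 2 are the same for monotone and quasi-monotone trees.

The closest earlier lower bounds concern specially constructed Boolean functions. Jukna *et al.* [8] give monotone functions with $m$ minimal true and maximal false points whose decision trees need $m^{\Omega(\log m)}$ leaves. Elbassioni [3] recently proved a bound of this kind by another method and applied it to dualization. These $m$ points form a dataset with only one quasi-monotone extension, so the bound carries over to quasi-monotone trees. It says nothing about random samples, for which we know of no earlier analysis. The number $2^n$ also occurs in the lower bound of Hinrichs, Novak and Woźniakowski [6] for integrating monotone functions. Their observation that every point of the cube has a lower or an upper orthant of relative volume at most $2^{-n}$ is our starting point. Our threshold differs from the known transition at $n=\ln m$, beyond which a typical sample point is maximal, see [7].

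## 2 Quasi-monotone trees and thin boxes

The input space $X$ is either $[-1,1)^n$ or $\{1,\dots,q\}^n$. It carries the coordinatewise order and the uniform probability measure $\mu$. After rescaling, the first case covers all independent attributes with continuous, strictly increasing distribution functions.

All trees are binary and use tests $x_i<c$. Tests with a forced outcome are omitted, so every node is a nonempty box. The *size* of a tree is its number of leaves.

A dataset $\mathcal D=(D,\lambda)$ consists of a finite set $D\subset X$ and a labeling $\lambda$ of $D$ by linearly ordered classes. It is *monotone* if $\lambda$ preserves the order. Following [10], an extension $f$ of $\lambda$ to $X$ is *quasi-monotone* if $f(x)\le f(y)$ whenever $x\le a\le y$ for some $a\in D$.

Let $S_Q(\mathcal D)$ and $S_M(\mathcal D)$ be the least sizes of a tree that computes a quasi-monotone extension and a monotone extension, respectively. Put
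$$W_Q(D)=\max_\lambda S_Q(D,\lambda),\qquad W_M(D)=\max_\lambda S_M(D,\lambda),$$
where $\lambda$ ranges over all monotone labelings, with any number of classes. Clearly $S_Q\le S_M$ and $W_Q\le W_M$.

For a box $B$, let ${\downarrow}B$ be the set of points that lie below some point of $B$, and define ${\uparrow}B$ dually. Write $\alpha(B)=\mu({\downarrow}B)$ and $\beta(B)=\mu({\uparrow}B)$. For $B=[u,v)=\prod_i[u_i,v_i)$ in the continuous case,
$$\alpha(B)=2^{-n}\prod_i(1+v_i),\qquad \beta(B)=2^{-n}\prod_i(1-u_i).\tag{1}$$

**Definition 1** A box $B$ is *$\tau$-thin* if $\min\{\alpha(B),\beta(B)\}\le\tau$. A *$\tau$-skeleton* is a monotone tree with labels 0 and 1, in which every 0-leaf has $\alpha\le\tau$ and every 1-leaf has $\beta\le\tau$.

Our lower bounds use only the following property of quasi-monotone trees.

**Lemma 1** *Let $B$ be a leaf of a tree that computes a quasi-monotone extension of $(D,\lambda)$. If $a\in D\cap{\downarrow}B$ and $a'\in D\cap{\uparrow}B$, then $\lambda(a)\le\lambda(a')$.*

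**Proof:** Let $f$ be the extension, and take $x,y\in B$ with $a\le x$ and $y\le a'$. Then $\lambda(a)\le f(x)=f(y)\le\lambda(a')$. □

For the upper bounds we use a skeleton to switch between a low and a high monotone extension of the data.

**Lemma 2** *Suppose that $X$ has a $\tau$-skeleton of size $S$, and let $D$ consist of $m$ independent uniform points. Then with probability at least $1-1/n$,*
$$W_M(D)\le nS\,e^{nm\tau}.$$

**Proof:** Consider all coordinates of data points and of lower corners of leaves. Choose $\zeta\in(0,1)$ smaller than every positive difference between two of these numbers. Write $x\lesssim a$ if $x_i<a_i+\zeta$ for all $i$. For a monotone labeling $\lambda$ put
$$\hat\lambda(x)=\max\{\lambda(a):a\in D,\ a\le x\},\qquad \lambda^*(x)=\min\{\lambda(a):a\in D,\ x\lesssim a\}.$$
An empty maximum is the lowest class, and an empty minimum is the highest. These are the two extreme extensions of [10], except that the second is shifted so that strict tests can compute it.

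If $a,a'\in D$ and $a'\le x\lesssim a$, then $a'\le a$. It follows that $\hat\lambda\le\lambda^*$, and that both functions are monotone extensions of $\lambda$. Let $f=\hat\lambda$ on the 0-leaves of the skeleton and $f=\lambda^*$ on its 1-leaves. As the skeleton is monotone, $f$ is a monotone extension too.

On a 0-leaf $B$, the value $f(x)$ is determined by the comparisons $a\le x$ with $a\in D\cap{\downarrow}B$. On a 1-leaf $B$, it is determined by the comparisons $x\lesssim a$ with $a\in D\cap{\uparrow}B$, by the choice of $\zeta$. Let $Z_B$ be the number of these comparisons. Each takes a tree of size at most $n+1$, so $f$ has a tree of size at most $\sum_B(n+1)^{Z_B}$. This sum does not depend on $\lambda$, and its expectation is at most $S(1+n\tau)^m$. Markov's inequality gives the result. □

## 3 Tree size for continuous attributes

In this section $X=[-1,1)^n$. For $2r^2<n$ we write $x=(z,z',w)$, where $z$ and $z'$ are $r\times r$ matrices and $w$ holds the other coordinates. The graduation rule of the introduction is
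$$t_r(x)=\begin{cases}1&\text{if there is an } i \text{ with } z_{ij}+z'_{ij}\ge0\text{ for all }j,\\ 0&\text{otherwise.}\end{cases}$$
It is clearly monotone.

**Theorem 1** *Fix $b>1$, and let $D$ consist of $m=\lceil b^n\rceil$ independent uniform points of $X$. Each of the following bounds holds with probability tending to 1 as $n\to\infty$.*

*a) If $b<2$, then $W_Q(D)\le W_M(D)\le 2nK^n=m^{O(1)}$, where $K$ is the least positive integer with $2\cos\frac{\pi}{K+2}>b$.*

*b) For every $\eta\in(0,1)$ there is a $b_0<2$ such that, if $b_0<b<2$, then*
$$\big((1-\eta)s_b\big)^n\le W_Q(D)\le W_M(D)\le\big((1+\eta)s_b\big)^n,\qquad s_b=\sqrt{\frac{\pi e}{4-2b}}.$$

*c) If $b=2$, then $W_Q(D)$ and $W_M(D)$ are both $m^{\Theta(\log\log m)}$.*

*d) If $b>2$, then $W_Q(D)\ge m^{c\sqrt{\log m}}$, where $c>0$ depends only on $b$.*

*Each lower bound holds for the labeling by a rule $t_r$ that is chosen before the sample is drawn. In b), $r$ does not depend on $n$.*

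The lower bounds concern the trees themselves. They therefore apply to the output size and the running time of QMT with every splitting rule.

The proof takes three lemmas. The first constructs skeletons. The second shows that no partition into thin boxes is much smaller. The third shows that a small quasi-monotone tree for $t_r$ contains such a partition. The locally uniform grids of the first lemma and the entropy estimate of the second follow the methods of high-resolution quantization [5]. Boxes adapted to the volumes of orthants are also used, with a different requirement, in bracketing covers [4].

For $\varepsilon>0$ and $y\in[-1,1)^d$ define
$$L(y)=\sum_{i=1}^d\ln(1+y_i)-d\varepsilon,\qquad U(y)=d\varepsilon-\sum_{i=1}^d\ln(1-y_i),$$
with $\ln0=-\infty$. An *$\varepsilon$-score* in dimension $d$ is a tree with real labels that computes a monotone function $F$ with $L\le F\le U$. We will use three simple facts.

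- Scores on disjoint sets of coordinates can be added. The sum is a score, and its size is the product of the sizes.
- A score in dimension $n$ becomes a $2^{-n}e^{\varepsilon n}$-skeleton if we give label 0 to the leaves with $F\le0$ and label 1 to the others. Indeed, a 0-leaf $[u,v)$ has $L(v)\le0$ by continuity, a 1-leaf has $U(u)>0$, and (1) applies.
- Call a box $[u,v)$ *narrow* if $\prod_i(1+v_i)(1-u_i)\le e^{2d\varepsilon}$, that is, if $L(v)\le U(u)$. On a grid of narrow cells, giving each cell the value $L(v)$ defines a monotone function between $L$ and $U$.

We also need the integral
$$I_d=\int_{\mathbb R^d}\Big(2+\frac{|z|^2}{d}\Big)^{-d}dz=2^{-d}(2\pi d)^{d/2}\,\frac{\Gamma(d/2)}{\Gamma(d)}.$$
By Stirling's formula,
$$\lim_{d\to\infty}(4I_d)^{1/d}=\tfrac12\sqrt{\pi e}.\tag{2}$$

**Lemma 3** *a) If $K$ is a positive integer with $\cos\frac\pi{K+2}\ge e^{-\varepsilon}$, there is an $\varepsilon$-score of size $K$ in dimension 1.*

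*b) For every fixed $d$ and all sufficiently small $\varepsilon$, there is an $\varepsilon$-score of size at most $4I_d\,\varepsilon^{-d/2}$ in dimension $d$.*

**Proof:** a) Let $\phi=\pi/(K+2)$, and for $0\le j\le K$ put
$$\omega_j=(j-K/2)\phi,\qquad \xi_j=\tan\phi\,\tan\omega_j.\tag{3}$$
Then $-1=\xi_0<\dots<\xi_K=1$, and
$$1+\xi_{j+1}=\frac{\cos\omega_j}{\cos\phi\,\cos\omega_{j+1}},\qquad 1-\xi_j=\frac{\cos\omega_{j+1}}{\cos\phi\,\cos\omega_j}.$$
The product of these two numbers is $\cos^{-2}\phi\le e^{2\varepsilon}$. So all intervals $[\xi_j,\xi_{j+1})$ are narrow.

b) We use better grids near the origin, and then repair the monotonicity where different grids meet.

Fix $R$ with $(d/R)(\pi/\sqrt2)^d\le I_d$. Divide $[-R,R)^d$ into equal cubes $P$ of side $\rho$, and put $\chi_P=\inf_{z\in P}|z|^2/d$. Fix $\rho$ so small that the upper Riemann sum satisfies
$$\sum_P\rho^d(2+\chi_P)^{-d}\le2I_d.\tag{4}$$
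From here on $\varepsilon\to0$, and implied constants may depend on $d$, $R$ and $\rho$. The cubes $\sqrt\varepsilon P$ are called *blocks*, and their union is $X_0$. The $O(1)$ numbers that occur as endpoints of their sides are called *walls*.

*Grids in the blocks.* Divide the block $\sqrt\varepsilon P$ into as few equal cubes as possible with side
$$h\le 2\big(\sqrt{e^{2\varepsilon}+\varepsilon \chi_P}-1\big).$$
Then $h\sim(2+\chi_P)\varepsilon$. Such a cube, with centre $y$, is narrow, since the inequality of arithmetic and geometric means gives
$$\prod_i\big((1+h/2)^2-y_i^2\big)\le\big((1+h/2)^2-\varepsilon \chi_P\big)^d\le e^{2d\varepsilon}.$$
By (4), the blocks contain at most $(2I_d+o(1))\varepsilon^{-d/2}$ cubes in total.

*The outer grid.* Outside $X_0$ we use the $d$-fold product of the grid (3), with the least $K$ allowed in a). Then $\phi\sim\sqrt{2\varepsilon}$ and $K\sim\pi/\sqrt{2\varepsilon}$. Consecutive points $\xi_j$ are at least $\phi\tan\phi\ge\varepsilon$ apart. The fraction of them with $|\xi_j|\ge R\sqrt\varepsilon$ tends to $\frac2\pi\arctan(\sqrt2/R)<1/R$. Hence, even after $O(1)$ further cuts on each axis, the number of cells that meet the complement of $X_0$ is at most
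$$d\,\big(K/R+O(1)\big)\big(K+O(1)\big)^{d-1}\le(I_d+o(1))\,\varepsilon^{-d/2}.$$

*The repair.* Let $F_0(y)=L(v)$, where $v$ is the upper corner of the cell of $y$. Here the cell is taken from the grid of the block if $y\in X_0$, and from the outer grid otherwise. Then $L\le F_0\le U$. Moreover, $F_0$ is monotone on each block and on the complement of $X_0$. Define
$$F(y)=\max_{y'\le y}F_0(y').$$
This function is monotone, and $L\le F\le U$ because $U$ is monotone.

Suppose that $F(y)\neq F_0(y)$, and take $y'\le y$ with $F_0(y')>F_0(y)$. At least one of $y,y'$ lies in $X_0$, and they do not lie in the same block. So $y'_i<c\le y_i$ for some coordinate $i$ and some wall $c$. We also have $L(y)<U(y')$.

On $X_0$ we have $U-L\le A\varepsilon/2$ for some constant $A$. If $y'\in X_0$, this gives $L(y)-L(y')<A\varepsilon/2$. If $y\in X_0$, it gives $U(y)-U(y')<A\varepsilon/2$. All partial derivatives of $L$ and $U$ are at least $1/2$, so in both cases $y_i-y_i'<A\varepsilon$. Thus $F=F_0$ outside the $O(1)$ slabs
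$$\{y: c\le y_i<c+A\varepsilon\},\qquad c\text{ a wall},\ 1\le i\le d.$$

Form the common grid of all cut points used so far and all endpoints of slabs. The function $F_0$ is constant on its cells, and therefore so is $F$. On each axis this grid has $O(\varepsilon^{-1/2})$ points. Only $O(1)$ of them lie in any interval of length $A\varepsilon$, because they come from $O(1)$ sets with gaps at least $\varepsilon$. So the slabs contain $O(\varepsilon^{-(d-1)/2})$ cells of the common grid.

*The tree.* First cut along all boundaries of slabs. Each resulting box lies in a slab or avoids all slabs. In the first case continue with the common grid. In the second case the box lies in a block or outside $X_0$, and we continue with the grid that belongs there. This tree computes $F$, and its size is at most $(3I_d+o(1))\varepsilon^{-d/2}$. □

Let $N(n,\tau)$ be the least number of $\tau$-thin boxes that partition $[-1,1)^n$, or $\infty$ if there is no such partition. It is non-increasing in $\tau$. Applying (1) to the box that contains the origin, we see that
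$$N(n,\tau)=\infty\quad\text{if }\tau<2^{-n}.\tag{5}$$

**Lemma 4** *For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C_0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\varepsilon n\ge C_0$, then*
$$N(n,2^{-n}e^{\varepsilon n})\ge\Big((1-\eta)\sqrt{\frac{\pi e}{4\varepsilon}}\Big)^n.$$

**Proof:** We draw a random point near the origin, and show that it usually falls in a box of very small probability.

Let $\theta\in(0,1/2)$. Let $Z$ be a standard normal variable conditioned on $|Z|\le R$. Choose $R$ so large that the differential entropy of $Z$ is at least $\frac12\ln(2\pi e)-\theta$. Put $\sigma=\sqrt{2\varepsilon}$, and let $Y_1,\dots,Y_n$ be independent copies of $\sigma Z$, with density $p$. Then
$$H:=-\mathbb E\ln p(Y_1)\ge\tfrac12\ln(4\pi e\varepsilon)-\theta,$$
and $\ln p(Y_1)$ has variance at most $R^4$. We have $\mathbb EY_1=0$, $\mathbb EY_1^2\le2\varepsilon$ and $|Y_1|\le\sigma R$. So for small $\varepsilon$, both variables $\ln(1\pm Y_1)$ have mean at least $-(1+\theta)\varepsilon$ and variance at most $8\varepsilon$.

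Take a partition into $2^{-n}e^{\varepsilon n}$-thin boxes, and write $\mathbb E_B$ for expectation given $Y\in B$. Call a box $B$ of positive probability *typical* if
$$\sum_i\mathbb E_B\ln(1\pm Y_i)\ge-(1+2\theta)\varepsilon n\quad\text{for both signs},\tag{6}$$
$$\sum_i\mathbb E_B\ln p(Y_i)\le-(H-\theta)n.\tag{7}$$
Taking a conditional expectation does not increase the variance. By Chebyshev's inequality, $Y$ lies in a typical box with probability at least
$$1-\frac{16}{\theta^2\varepsilon n}-\frac{R^4}{\theta^2n},$$
which is at least $1/2$ if $C_0$ is large.

Let $B=[u,v)$ be typical. We treat the case $\alpha(B)\le2^{-n}e^{\varepsilon n}$; the other case follows by reflection. Let $J_i=[u_i,v_i)\cap[-\sigma R,\sigma R]$, with length $l_i$ and right endpoint $v_i'$. Given $Y\in B$, the variable $Y_i$ has density proportional to $p$ on $J_i$. From (1) and (6) we get
$$\sum_i\mathbb E_B\big[\ln(1+v_i')-\ln(1+Y_i)\big]\le(2+2\theta)\varepsilon n.\tag{8}$$

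Put $l_i^*=\min\{l_i,\varepsilon^{3/4}\}$. The $i$-th term of (8) can only decrease if we condition $Y_i$ further on lying in the rightmost part of $J_i$ of length $l^*_i$. On that part $p$ varies by a factor of at most $\exp(R\varepsilon^{3/4}/\sigma)$, and the derivative of $\ln(1+y)$ is at least $1/(1+\sigma R)$. Both quantities tend to 1 as $\varepsilon\to0$. So for small $\varepsilon$ the term is at least $(1-\theta)l_i^*/2$, and
$$\frac1n\sum_i l_i^*\le\bar l:=4\varepsilon\,\frac{1+\theta}{1-\theta}\le12\varepsilon.$$
In particular, at most $12\varepsilon^{1/4}n$ indices have $l_i>l_i^*$, and for these $l_i/l_i^*\le2\varepsilon^{-3/4}$. By the concavity of the logarithm we obtain, for small $\varepsilon$,
$$\sum_i\ln l_i\le n\ln\bar l+\theta n.\tag{9}$$

A density on $J_i$ has entropy at most $\ln l_i$. For the conditional density of $Y_i$ this means that
$$\ln\Pr(Y_i\in J_i)\le\mathbb E_B\ln p(Y_i)+\ln l_i.$$
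Summing over $i$ and using (7) and (9), we find $\Pr(Y\in B)\le(\bar l\,e^{2\theta-H})^n$. The number of typical boxes is therefore at least
$$\frac12\Big(e^{-3\theta}\,\frac{1-\theta}{1+\theta}\sqrt{\frac{\pi e}{4\varepsilon}}\Big)^n.$$
It remains to choose $\theta$ small in terms of $\eta$. The factor $1/2$ is absorbed because $n\ge C_0/\varepsilon$ is large. □

The next proof adapts the standard adversary argument by which an OR of ANDs requires all its variables to be read; see [2] for such arguments.

**Lemma 5** *Let $r$ and $G$ be positive integers with $n'=n-2r^2\ge1$. Suppose that $D$ meets every box of measure at least $\nu$. Then*
$$S_Q(D,t_r|_D)\ge\min\big\{(G/4)^{r^2},\ N(n',\tau)\big\},\qquad\text{where }\tau=\nu\,16^{r^2}(8G)^{2r}.$$

**Proof:** Take a quasi-monotone tree for this dataset with fewer than $(G/4)^{r^2}$ leaves. We must show that it has at least $N(n',\tau)$ leaves.

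Divide $[-\frac12,\frac12]$ into $G$ equal intervals, call their midpoints *locations*, and put $\delta=1/(4G)$. A leaf *marks* the location $p$ for the pair $(i,j)$ if an endpoint of its $z_{ij}$-side is at distance at most $\delta$ from $p$, or an endpoint of its $z'_{ij}$-side is at distance at most $\delta$ from $-p$. A leaf marks at most four locations for each pair. So there are at most $4^{r^2}$ matrices of locations of which it marks every entry. There are $G^{r^2}$ matrices in all. Hence we can fix a matrix $(p_{ij})$ of which no leaf marks every entry.

Give the coordinates $(z_{ij},z'_{ij})$ two candidate values:
$$\text{high: }(p_{ij}+\delta,\,-p_{ij}+\delta),\qquad\text{low: }(p_{ij}-\delta,\,-p_{ij}-\delta).$$
For a given $w\in[-1,1)^{n'}$, walk down the tree as follows. At the start all pairs are *free*.

- A test on a coordinate of $w$ is answered according to $w$.
- A test on which the two candidates of a pair agree receives their common answer.
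- Any other test is answered according to the value of its pair. If that pair is still free, we first fix it. It becomes low if it is the last free pair of its row, and high otherwise.

The answers to tests on $z$ and $z'$ depend only on the path followed so far. So the walk defines a decision tree on $w$. The $w$-parts $B_w$ of the leaves $B$ that it reaches form a partition of $[-1,1)^{n'}$. We show that every such $B_w$ is $\tau$-thin.

Suppose that the pair $(i,j)$ was fixed on the way to $B$. The test that caused this has its cut point between the two candidates. An endpoint of the corresponding side of $B$ lies between this cut point and the chosen candidate. So $B$ marks $p_{ij}$. By the choice of the matrix, some pair must therefore still be free at $B$. Both candidates of a free pair agree with all answers on the path.

First set all free pairs high. This is consistent with $B$, and a row that contains a free pair becomes entirely high. Form a box with the following sides:

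- $[p_{ij},p_{ij}+\delta)\times[-p_{ij},-p_{ij}+\delta)$ for the $r$ pairs of that row,
- $[-1,-\frac12)$ for all other coordinates of $z$ and $z'$,
- ${\downarrow}B_w$ for $w$.

This box lies in ${\downarrow}B$, and $t_r=1$ on it. Its measure is at least $(8G)^{-2r}16^{-r^2}\alpha(B_w)$.

Next set all free pairs low. Now every row contains a low pair. Use $[p_{ij}-\delta,p_{ij})\times[-p_{ij}-\delta,-p_{ij})$ for one low pair in each row, $[\frac12,1)$ for the other coordinates of $z$ and $z'$, and ${\uparrow}B_w$ for $w$. This box lies in ${\uparrow}B$, and $t_r=0$ on it. Its measure is at least $(8G)^{-2r}16^{-r^2}\beta(B_w)$.

If $B_w$ were not $\tau$-thin, both boxes would contain a point of $D$. That contradicts Lemma 1. □

**Proof of Theorem 1:** Put $\varepsilon_b=\ln(2/b)$. Note that $4\varepsilon_b/(4-2b)\to1$ as $b\to2$.

*Upper bounds.* Adding $n$ copies of the score of Lemma 3a gives a $\tau$-skeleton of size $K^n$, with $\tau=(2\cos\frac\pi{K+2})^{-n}$. In a) we have $nm\tau\to0$, and Lemma 2 gives the claim. In c) take $K=\lceil\sqrt n\rceil$. Then $m\tau=O(1)$, so $W_M(D)\le n^{n/2}e^{O(n)}=m^{O(\log\log m)}$.

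For b), let $\theta>0$ be small in terms of $\eta$. By (2) we can fix $d$ with $(4I_d)^{1/d}\le(1+\theta)\sqrt{\pi e}/2$. Let $b$ be so close to 2 that Lemma 3b applies to $\varepsilon=(1-\theta)\varepsilon_b$. Add $\lfloor n/d\rfloor$ copies of that score, and use Lemma 3a for the remaining coordinates. We obtain a $\tau$-skeleton with $\tau=2^{-n}e^{\varepsilon n}$ and size
$$O(1)\cdot\Big((1+\theta)\sqrt{\frac{\pi e}{4\varepsilon}}\Big)^n.$$
Again $nm\tau\to0$. Lemma 2 gives the upper bound in b) if $\theta$ and $2-b$ are small enough.

*Lower bounds.* Put $\nu=n^3/m$, and divide each axis into $\lceil4n/\nu\rceil$ equal parts. Every side of a box of measure at least $\nu$ has relative length at least $\nu$. Shrinking such a side to the grid loses at most a fraction $1/(2n)$ of its length. So the box contains a grid box of measure at least $\nu/2$. There are $e^{O(n^2)}$ grid boxes, and $D$ misses a given one of that measure with probability at most $e^{-n^3/2}$. Hence the hypothesis of Lemma 5 holds with probability tending to 1.

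Write the number $\tau$ of that lemma as $2^{-n'}e^{\varepsilon n'}$. Then
$$\varepsilon n'=\varepsilon_bn+2r\ln G+O(r^2+\ln n).\tag{10}$$

In b), choose a constant $r$ with $\exp(\theta\varepsilon_br/2)>2s_b$, and put $G=\lceil\exp(\theta\varepsilon_bn/(2r))\rceil$. Then $(G/4)^{r^2}\ge s_b^n$ for large $n$. By (10), $\varepsilon\to(1+\theta)\varepsilon_b$, while $n-n'$ is constant. If $\theta$ and $2-b$ are small enough, Lemma 4 gives $N(n',\tau)\ge((1-\eta)s_b)^n$ for large $n$.

In c), take $r=\lceil(n\log_2n)^{1/3}\rceil$ and $G=2^{r+2}$. Then $(G/4)^{r^2}\ge n^n$ and $n'\sim n$. By (10) we can enlarge $\tau$ so that $\varepsilon=Cr^2/n=n^{-1/3+o(1)}$, for a constant $C$. Lemma 4 gives $N(n',\tau)\ge n^{(1/6-o(1))n}=m^{\Omega(\log\log m)}$.

In d), $\varepsilon_b$ is negative. Take $r=\lfloor\theta\sqrt n\rfloor$ and $G=2^{r+2}$, with $\theta>0$ so small that (10) is negative for large $n$. Then $N(n',\tau)=\infty$ by (5). So every quasi-monotone tree has at least $2^{r^3}=2^{\Omega(n^{3/2})}$ leaves, which is $m^{\Omega(\sqrt{\log m})}$. □

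## 4 Example

We work out the skeleton for $K=3$. The number $\Phi=2\cos(\pi/5)=1.618\ldots$ is the golden ratio, and the interior cut points in (3) are $\pm(\sqrt5-2)$. They divide each attribute into three levels, whose contributions to $\alpha$ and $\beta$ are given in Table 1.

| level | factor in $\alpha$ | factor in $\beta$ | score |
|---|---|---|---|
| low | $\Phi^{-2}$ | $1$ | $-\ln\Phi$ |
| middle | $\Phi^{-1}$ | $\Phi^{-1}$ | $0$ |
| high | $1$ | $\Phi^{-2}$ | $\ln\Phi$ |

Table 1: The score with three levels

The skeleton reads the level of every attribute, and returns 1 if more attributes are high than low. A 0-leaf has at least as many low levels as high ones, so $\alpha\le\Phi^{-n}$. In the same way a 1-leaf has $\beta\le\Phi^{-n}$.

Now draw $m=\lceil1.6^n\rceil$ points. The expected number of points below a given 0-leaf, or above a given 1-leaf, is exponentially small. Most leaves of the skeleton therefore need no further test. With probability tending to 1, every monotone labeling of the sample has a monotone tree with at most $2n3^n=O(m^{2.34})$ leaves. Larger values of $b$ call for more levels, and by Theorem 1c no fixed number of levels suffices at $b=2$.

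## 5 Tree size for discrete attributes

The experiments in [10] use three-valued attributes and four classes of equal size. We now consider a high-dimensional analogue, in which the labels can be drawn independently. For $s,t>0$ put
$$\psi(s,t)=s\ln\frac{s+t}s+t\ln\frac{s+t}t.$$
This function is increasing in both arguments and homogeneous of degree one. Define
$$\gamma_q=\min_{1\le j<q}\ \psi\Big(\frac1{\ln(q/j)},\ \frac1{\ln(q/(q-j))}\Big).\tag{11}$$
For instance, $\gamma_2=2$ and $\gamma_3\approx1.968$.

**Theorem 2** *Fix $q\ge2$ and $k\ge2$, and let $5q\ln m\le n\le m$. Let $\mathcal D$ consist of $m$ independent uniform points of $\{1,\dots,q\}^n$, with labels drawn uniformly from $k$ classes, independently of each other and of the points. With probability tending to 1 as $m\to\infty$, $\mathcal D$ is a monotone dataset and*
$$S_Q(\mathcal D)=m^{\gamma_q+o(1)},\qquad S_M(\mathcal D)=m^{\gamma_q+o(1)}.$$

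The lower bound uses a weighted random path, as in the asymmetric Prover-Delayer games of [1].

**Proof:** *Upper bound.* Keep only the first $n'=\lceil5q\ln m\rceil$ attributes. On these attributes, the probability that some sample point lies below another is at most $m^2(3/4)^{n'}=o(1)$. So we may assume that the shortened points are distinct and incomparable. Then every labeling of them is monotone, and a monotone tree for the shortened data is also one for $\mathcal D$.

Let $j$ attain the minimum in (11). Put $\tau=1/(n'm)$ and
$$i_0=\Big\lceil\frac{\ln(1/\tau)}{\ln(q/j)}\Big\rceil,\qquad i_1=\Big\lceil\frac{\ln(1/\tau)}{\ln(q/(q-j))}\Big\rceil.$$
Ask in turn whether $x_1\le j$, whether $x_2\le j$, and so on. Stop with label 0 after $i_0$ positive answers, or with label 1 after $i_1$ negative answers, whichever comes first. For large $m$ this takes at most $i_0+i_1-1\le4q\ln m+1\le n'$ attributes.

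The label is 1 exactly if at least $i_1$ of the first $i_0+i_1-1$ attributes exceed $j$, so the tree is monotone. By the choice of $i_0$ and $i_1$ it is a $\tau$-skeleton. Its size is
$$\binom{i_0+i_1}{i_0}\le e^{\psi(i_0,i_1)}=m^{\gamma_q+o(1)}.$$
Lemma 2, applied in dimension $n'$, gives $S_M(\mathcal D)\le m^{\gamma_q+o(1)}$.

*Lower bound.* Now put $\tau=(\ln m)^3/m$. A set ${\downarrow}B$ or ${\uparrow}B$ of measure greater than $\tau$ restricts at most $q\ln m$ coordinates. So there are only $e^{O(\ln^2m)}$ such sets. A given one contains no example of a given class with probability at most $e^{-(\ln m)^3/k}$. With probability tending to 1, all of them therefore contain examples of all classes. By Lemma 1, every leaf of every quasi-monotone tree for $\mathcal D$ is then $\tau$-thin.

Fix such a tree. Along a path from the root we follow the quantities $A=-\ln\alpha$ and $A'=-\ln\beta$, which start at 0. Suppose that a node splits the side $\{u,\dots,v\}$ into $\{u,\dots,j\}$ and $\{j+1,\dots,v\}$. A step to the left adds $\ell$ to $A$, and a step to the right adds $\ell'$ to $A'$, where
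$$0<\ell=\ln\frac vj\le\ln\frac qj,\qquad 0<\ell'=\ln\frac{q-u+1}{q-j}\le\ln\frac q{q-j}.\tag{12}$$
In each case the other quantity is unchanged.

Choose the path at random, going left with probability $\ell'/(\ell+\ell')$. Then $A$ and $A'$ have the same expected increment $\kappa=\ell\ell'/(\ell+\ell')$. So $A-A'$ is a martingale, and its increment has conditional variance $\ell\ell'\le2\kappa\ln q$.

Let $M$ be the expected sum of the numbers $\kappa$ along the path. At the leaf we have $\mathbb EA=\mathbb EA'=M$ and $\mathbb E(A-A')^2\le2M\ln q$. Since the leaf is $\tau$-thin,
$$\ln(1/\tau)\le\mathbb E\max\{A,A'\}=M+\tfrac12\mathbb E|A-A'|\le M+\tfrac12\sqrt{2M\ln q}.$$
It follows that $M\ge(1-o(1))\ln m$.

The entropy of a single step is $\kappa\,\psi(1/\ell,1/\ell')$, which is at least $\kappa\gamma_q$ by (11) and (12). By the chain rule, the entropy of the random leaf is at least $\gamma_qM$. So the tree has at least $e^{\gamma_qM}\ge m^{\gamma_q-o(1)}$ leaves. □

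## 6 Discussion

For uniform samples of size $b^n$ with continuous attributes, we have located the point at which quasi-monotone trees of polynomial size can no longer be guaranteed. It lies at $b=2$, and no choice of splitting rule or update rule in the algorithm of [10] can move it. Just below this point, the worst labeling is about as expensive for quasi-monotone trees as the worst labeling for monotone trees. For the random labels of Theorem 2 the two sizes agree up to a factor $m^{o(1)}$ on the same dataset. This is in line with the comparable sizes observed in [10]. In these two settings, nearly the whole price of monotonicity is already paid for quasi-monotonicity.

Theorem 1 concerns the least favourable labeling, and particular labelings may be much easier. Our upper bounds concern size only: the skeleton ignores the labels, and we make no claim about prediction. We have not determined the exact growth factor for a fixed $b<2$, and for $b>2$ we have proved only a lower bound. At $b=2$ our proofs place the exponent of $m$ between $(\frac16-o(1))\log_2\log_2m$ and $(\frac12+o(1))\log_2\log_2m$, and the right constant remains to be found.
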